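\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathsf{T}}

\begin{document}

\title{A Short Proof of a Closed-Form SIC Bound for Volume-Uniform Codes on Gaussian Multiple-Access and Broadcast Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the closed-form achievability bound of Bao, Xu, and You for volume-uniform random coding (VURC) with successive interference cancellation (SIC). We give a short, self-contained proof for every blocklength and every number of users. A pairwise error depends on only one projection of the interference. The inequalities $\sin\theta\le\theta\le\tan\theta$ and a one-line induction show that this projection has lighter tails than its Gaussian counterpart. This replaces the multivariate convex-order argument of the original proof, and avoids a step in which that order is applied to a non-convex function. For the Gaussian multiple-access channel (MAC), the bound is proved as originally stated. For the Gaussian broadcast channel (BC), it is proved for every decoding order, with each signal-to-interference-plus-noise ratio evaluated at the receiver that does the decoding. The original BC formula follows when the layers of weaker receivers are decoded first, and a counterexample shows that it can fail otherwise.
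\end{abstract}

\begin{IEEEkeywords}
Achievability, broadcast channel, finite blocklength, multiple-access channel, peakedness, successive interference cancellation.
\end{IEEEkeywords}

\section{Introduction}

Wireless systems that serve many users at low latency must work with short codewords. Their design calls for error bounds that hold at a given blocklength $n$ and remain easy to evaluate as the number of users $K$ grows. We study such a bound for the scalar Gaussian multiple-access channel (MAC) and broadcast channel (BC).

For one user, the basic non-asymptotic results are due to Shannon~\cite{Shannon} and to Polyanskiy, Poor, and Verd\'u~\cite{PPV}. Ingber, Zamir, and Feder~\cite{IZF} obtained volume-based bounds for the channel without a power constraint. Bao, Xu, You, and Poor~\cite{BXYP} introduced volume-uniform random coding (VURC), in which codewords are drawn uniformly from the whole power ball. For several users, finite-blocklength analyses include~\cite{ML,YKE} for the MAC, \cite{Tuninetti,Tan} for the BC, and~\cite{STD} for nearest-neighbor decoding under interference.

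Recently, Bao, Xu, and You~\cite[Th.~1]{BXY} stated a closed-form bound for VURC with successive interference cancellation (SIC). Each decoding stage contributes one explicit term, which depends on the channel only through a signal-to-interference-plus-noise ratio (SINR). The difficulty is that the interference is a sum of uniform points in balls, whereas the closed form is a Gaussian expectation.

The argument in~\cite[Apps.~A and~E]{BXY} is the only earlier one known to us. It compares the radius of a codeword with a Gaussian radius through stop-loss transforms and Wendel's gamma-function inequality, and lifts the comparison to the convex order on $\mathbb R^n$. It then applies this order to a function of the form $\min\{1,(\|\mathbf x\|/a)^n\}$. That function is bounded and non-constant, hence not convex, so the last step is not justified. The tail comparisons in~\cite{Pinelis,NT,HTW} need no convexity, but they lose a constant factor. Table~\ref{tab} sets these results beside the comparison used here.

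\begin{table}[t]
\centering
\caption{Gaussian Comparisons for Sums of Independent Uniform Points in Balls}
\label{tab}
\begin{tabular}{|c|c|c|c|}\hline
Year & Paper & Quantity compared & Factor\\\hline
2016, 2018 & Pinelis~\cite{Pinelis}; Nayar and Tkocz~\cite{NT} & Tails of the norm & Universal constant\\\hline
2023 & He, Tkocz, and Wyczesany~\cite{HTW} & Tails for $n=1$, equal variances & $1.345\ldots$\\\hline
2026 & Bao, Xu, and You~\cite{BXY} & Means of convex functions & $1$\\\hline
2027 & This paper & Half-spaces that avoid the origin & $1$\\\hline
\end{tabular}
\end{table}

\subsection{Contributions}

\emph{1) A one-dimensional proof:}
We make the interference Gaussian \emph{before} estimating any volume. At that point the error event is still a half-space, so a scalar comparison suffices (Lemma~\ref{lem}). The comparison uses no convex order, no gamma-function estimate, and no normalizing constant. It yields Theorem~\ref{thm}, which contains \cite[Th.~1]{BXY} for the MAC, and for the BC with receivers indexed from weakest to strongest.

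\emph{2) The decoding order on the BC:}
For an arbitrary indexing of the BC receivers, Theorem~\ref{thm} gives the same closed form with the SINRs of the receiver that does the decoding. Proposition~\ref{prop} shows that the BC formula of~\cite{BXY} is false if no condition is placed on the order. A restriction of this kind is therefore needed in any proof.

The ingredients are classical, and the contribution lies in how they are combined. The peakedness order and its stability under sums are due to Birnbaum~\cite{Birnbaum}. Comparing $\cos^n\theta$ with $e^{-n\theta^2/2}$ is a standard device for concentration on the sphere~\cite{MS,AJS}. Chen and Huang~\cite{CH} use a monotone density ratio between a marginal of the unit ball and a Gaussian of variance $1/(n-1)$; the variance needed here is $1/n$. The union bounds and the final volume estimate are those of~\cite{BXY}, and the latter has the form of \cite[Th.~5]{IZF}. We prove each of these ingredients where it is used.

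Section~II describes the channels and the decoder. Section~III proves the half-space comparison. Section~IV states the results, and Section~V concludes. The remaining proofs are in the appendices.

\subsection{Notation}

Vectors are set in boldface, $\|\cdot\|$ is the Euclidean norm, and $\mathbf I_n$ is the identity matrix. We write $\mathcal B_n(a)$ for the ball of radius $a$ about the origin of $\mathbb R^n$, and $f_X$ for the density of $X$. The incomplete gamma functions are $\gamma(z,x)=\int_0^x t^{z-1}e^{-t}\,\mathrm dt$ and $\Gamma(z,x)=\Gamma(z)-\gamma(z,x)$.

For real random variables, $A\preceq B$ means that $\Pr\{|A|\le t\}\ge\Pr\{|B|\le t\}$ for all $t\ge0$. In Birnbaum's terms, $A$ is more peaked than $B$. Equivalently, $\E\{\psi(|A|)\}\ge\E\{\psi(|B|)\}$ for every bounded non-increasing $\psi$. A density on $\mathbb R$ is \emph{symmetric unimodal} if it is even and non-increasing on $[0,\infty)$.

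\section{System Models}

We use the models of~\cite{BXY}. The integers $n,K,M_1,\ldots,M_K\ge1$ are arbitrary, and all powers, gains, and noise levels are positive.

\subsection{Codebooks and Channels}

User $j$ has $M_j$ codewords $\mathbf X_j(1),\ldots,\mathbf X_j(M_j)$, each uniform on $\mathcal B_n(\sqrt{P_j})$, and a uniformly distributed message $m_j$. The channel outputs are
\begin{align}
\text{BC:}\quad \mathbf Y_i&=\sqrt{h_i}\sum_{\ell=1}^K\mathbf X_\ell(m_\ell)+\mathbf Z_i,
&\mathbf Z_i&\sim\mathcal N\Big(\mathbf 0,\frac{\sigma_i^2}{n}\mathbf I_n\Big),\label{BC}\\
\text{MAC:}\quad \mathbf Y&=\sum_{\ell=1}^K\sqrt{h_\ell}\,\mathbf X_\ell(m_\ell)+\mathbf Z,
&\mathbf Z&\sim\mathcal N\Big(\mathbf 0,\frac{\sigma^2}{n}\mathbf I_n\Big).\label{MAC}
\end{align}
The codewords, the messages, and the noise at any one receiver are mutually independent.

To treat both channels at once, let $g_{\ell,i}$ be the gain of user $\ell$ at the receiver of message $i$. Thus $g_{\ell,i}=h_i$ for the BC. For the MAC, $g_{\ell,i}=h_\ell$, and we put $\mathbf Y_i=\mathbf Y$, $\mathbf Z_i=\mathbf Z$, and $\sigma_i=\sigma$.

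\subsection{SIC Decoder}

Receiver $i$ computes, for $j=1,\ldots,i$ in turn,
\begin{align}
\hat m_{j,i}=\arg\min_{1\le m\le M_j}\Big\|\mathbf Y_i-\sum_{\ell<j}\sqrt{g_{\ell,i}}\,\mathbf X_\ell(\hat m_{\ell,i})-\sqrt{g_{j,i}}\,\mathbf X_j(m)\Big\|.\label{SIC}
\end{align}
Ties have probability zero. For fixed codebooks, let $\epsilon_i$ be the probability that $\hat m_{i,i}\ne m_i$. Let $\tilde\epsilon_{j,i}$ be the error probability of stage $j$ when the earlier users are cancelled correctly, that is, when each $\hat m_{\ell,i}$ on the right of~\eqref{SIC} is replaced by $m_\ell$. This is the stage error analyzed in \cite[App.~A]{BXY}, where it is written $\tilde\epsilon_j$. Expectations of $\epsilon_i$ and $\tilde\epsilon_{j,i}$ are over the codebooks.

\section{A Half-Space Property of the VURC Codebook}

The following lemma is all that we need to know about the interference.

\begin{lemma}\label{lem}
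Let $\mathbf N=\mathbf Z+\mathbf V_1+\cdots+\mathbf V_L$, $L\ge0$, be a sum of independent vectors, where $\mathbf Z\sim\mathcal N(\mathbf 0,\frac{\sigma^2}{n}\mathbf I_n)$ with $\sigma>0$, and $\mathbf V_\ell$ is uniform on $\mathcal B_n(\sqrt{p_\ell})$. Let $\tilde{\mathbf N}\sim\mathcal N(\mathbf 0,\frac{s^2}{n}\mathbf I_n)$ with $s^2=\sigma^2+\sum_\ell p_\ell$. Then, for every $\mathbf d\in\mathbb R^n$ and $t\ge0$,
\begin{align}
\Pr\{\mathbf d^\T\mathbf N\ge t\}\le\Pr\{\mathbf d^\T\tilde{\mathbf N}\ge t\}.\label{half}
\end{align}
\end{lemma}

\begin{IEEEproof}
The case $\mathbf d=\mathbf 0$ is trivial, so by scaling we may take $\|\mathbf d\|=1$.

\emph{1) One interferer.}
Let $V$ be the projection on $\mathbf d$ of a uniform point of $\mathcal B_n(1)$, and let $G\sim\mathcal N(0,1/n)$. Slicing the ball gives the symmetric unimodal density $f_V(v)\propto(1-v^2)^{(n-1)/2}$ on $(-1,1)$. Hence $\Theta=\arcsin V$ has density proportional to $\cos^n\theta$ on $(-\pi/2,\pi/2)$, and
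\begin{align}
\frac{\mathrm d}{\mathrm d\theta}\ln\frac{f_\Theta(\theta)}{f_G(\theta)}=n(\theta-\tan\theta)\le0,\qquad 0\le\theta<\frac\pi2.
\end{align}
Since $f_\Theta$ vanishes beyond $\pi/2$, the difference $f_\Theta-f_G$ is first nonnegative and then nonpositive on $[0,\infty)$. Its integral over $[0,\infty)$ is zero, so its integral over each $[0,u]$ is nonnegative. Thus $\Theta\preceq G$. As $|V|=|\sin\Theta|\le|\Theta|$, we get $V\preceq G$.

\emph{2) Adding an independent term (Birnbaum).}
Let $C$ be independent of $A$ and of $B$, with a symmetric unimodal density $f$. We claim that
\begin{align}
A\preceq B\quad\Longrightarrow\quad A+C\preceq B+C.\label{add}
\end{align}
Fix $u\ge0$ and put $\psi(x)=\Pr\{|x+C|\le u\}=\int_{x-u}^{x+u}f(y)\,\mathrm dy$. This function is even. For almost every $x\ge0$, its derivative is $f(x+u)-f(|x-u|)\le0$. Hence $\E\{\psi(|A|)\}\ge\E\{\psi(|B|)\}$, which is~\eqref{add}.

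\emph{3) Induction.}
Put $V_\ell=\mathbf d^\T\mathbf V_\ell$ and take further independent variables $G_\ell\sim\mathcal N(0,p_\ell/n)$. Step~1 and scaling give $V_\ell\preceq G_\ell$. Starting from $S_0=\tilde S_0=\mathbf d^\T\mathbf Z$, let $S_\ell=S_{\ell-1}+V_\ell$ and $\tilde S_\ell=\tilde S_{\ell-1}+G_\ell$. If $S_{\ell-1}\preceq\tilde S_{\ell-1}$, then
\begin{align}
S_{\ell-1}+V_\ell\;\preceq\;\tilde S_{\ell-1}+V_\ell\;\preceq\;\tilde S_{\ell-1}+G_\ell,
\end{align}
by~\eqref{add} with $C=V_\ell$ and then with the Gaussian $C=\tilde S_{\ell-1}$. Therefore $\mathbf d^\T\mathbf N=S_L\preceq\tilde S_L$, and $\tilde S_L$ has the law of $\mathbf d^\T\tilde{\mathbf N}$. Both variables have even densities, so~\eqref{half} follows.
\end{IEEEproof}

\section{Main Results}

We first state the achievability bound, and then show why the decoding order matters on the BC.

\subsection{The Closed-Form Bound under SIC}

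\begin{theorem}\label{thm}
Consider the BC~\eqref{BC} or the MAC~\eqref{MAC}, with VURC codebooks and the decoder~\eqref{SIC}. For every blocklength $n$ and every user $i$,
\begin{align}
\E\{\epsilon_i\}&\le\sum_{j=1}^i\E\{\tilde\epsilon_{j,i}\},\label{main1}\\
\E\{\tilde\epsilon_{j,i}\}&\le(M_j-1)\,\mathcal A_n(\varepsilon_{j,i}),\qquad 1\le j\le i,\label{main2}
\end{align}
where
\begin{align}
\varepsilon_{j,i}&\triangleq
\begin{cases}
\dfrac{h_iP_j}{\sigma_i^2+h_i\sum_{\ell>j}P_\ell},&\text{BC},\\[10pt]
\dfrac{h_jP_j}{\sigma^2+\sum_{\ell>j}h_\ell P_\ell},&\text{MAC},
\end{cases}\\
\mathcal A_n(\varepsilon)&\triangleq\Big(\frac{n\varepsilon}{2}\Big)^{-\frac n2}\,
\frac{\gamma\big(n,\frac{n\varepsilon}{2}\big)}{\Gamma\big(\frac n2\big)}
+\frac{\Gamma\big(\frac n2,\frac{n\varepsilon}{2}\big)}{\Gamma\big(\frac n2\big)}.
\end{align}
In particular, with $\varepsilon_j\triangleq\varepsilon_{j,j}$, the bound
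\begin{align}
\E\{\tilde\epsilon_{j,i}\}\le M_j\,\mathcal A_n(\varepsilon_j)\label{main3}
\end{align}
always holds for the MAC. For the BC, it always holds when $j=i$, and it holds for all $j\le i$ if
\begin{align}
h_1/\sigma_1^2\le h_2/\sigma_2^2\le\cdots\le h_K/\sigma_K^2.\label{order}
\end{align}
\end{theorem}

\begin{IEEEproof}
Union bounds reduce the problem to one stage and one competing codeword. Given the true and the competing codewords, the error event is a half-space, so Lemma~\ref{lem} lets us make the interference Gaussian. A ratio of two ball volumes then gives $\mathcal A_n$. Appendix~\ref{appA} carries out these steps.
\end{IEEEproof}

Inequalities~\eqref{main1} and~\eqref{main3} are the two assertions of \cite[Th.~1]{BXY}, with the same $\varepsilon_j$ and with $\mathcal A_n$ written there as $\mathcal A_n^{\mathrm{SIC}}$.

The Gaussian replacement and the volume estimate cannot in general be exchanged. Estimating the volume first, as in~\cite{BXY}, calls for the inequality
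\begin{align}
\E\big\{\min\{1,(\|\mathbf N\|^2/p)^{n/2}\}\big\}\le\mathcal A_n(p/s^2),\label{wrong}
\end{align}
where $\mathbf N$ and $s$ are as in Lemma~\ref{lem} and $p$ is the received power of the desired user. Take $n=4$, $p=1/4$, one interferer of unit power, and $\sigma\to0$. In the limit, $\|\mathbf N\|^4$ is uniform on $[0,1]$, so the left side is $1-1/32$. By~\eqref{gamma} below, the right side is
\begin{align}
1-\int_0^{1/2}(1-4t^2)\,t\,e^{-t}\,\mathrm dt\le1-\frac{e^{-1/2}}{16}<1-\frac1{32}.
\end{align}
Thus~\eqref{wrong} fails for small $\sigma>0$. This example concerns only the method, since the theorem is trivial at so low an SINR.

\subsection{The Decoding Order on the BC}

Condition~\eqref{order} is the usual order for superposition coding, in which each receiver cancels the layers meant for weaker receivers. The statement in~\cite{BXY} does not impose it, and the system model there lists the gains in decreasing order. In that generality the BC formula is false.

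\begin{proposition}\label{prop}
Consider the BC~\eqref{BC} with VURC codebooks, the decoder~\eqref{SIC}, $K=2$, $\sigma_1^2=\sigma_2^2=1$, $h_1=10$, $h_2=1$, and
\begin{align}
P_1=n^4,\qquad P_2=1.5,\qquad M_1=\big\lceil(P_1/2.4)^{n/2}\big\rceil,\qquad M_2=2.
\end{align}
As $n\to\infty$, we have $M_1\mathcal A_n(\varepsilon_1)+M_2\mathcal A_n(\varepsilon_2)\to0$, whereas $\liminf\E\{\epsilon_2\}\ge1/4$.
\end{proposition}

\begin{IEEEproof}
The first codebook is sparse enough for receiver~1 but too dense for receiver~2. Receiver~2 therefore subtracts a wrong codeword, and the sign of its residual is uniformly random. The estimates are in Appendix~\ref{appB}.
\end{IEEEproof}

Proposition~\ref{prop} plays no part in the proof of Theorem~\ref{thm}.

\section{Conclusion}

The closed-form SIC bound for VURC codebooks follows from union bounds, a scalar tail comparison, and a volume ratio. The proof covers the Gaussian MAC and BC for all $n$ and $K$, provided that each SINR is taken at the receiver that does the decoding. On the BC, the SINRs of~\cite{BXY} may be used under~\eqref{order}, but not in general. The lower bound, the joint-decoding bounds, and the asymptotic expansions of~\cite{BXY} are outside the scope of this paper.

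\appendices

\section{Proof of Theorem~\ref{thm}}\label{appA}

Fix $j\le i$ and the transmitted messages. Put $p_\ell=g_{\ell,i}P_\ell$ and $s^2=\sigma_i^2+\sum_{\ell>j}p_\ell$. On both channels, $\varepsilon_{j,i}=p_j/s^2$.

\subsection{The Pairwise Error Event}

After correct cancellation, stage $j$ observes $\mathbf U+\mathbf N$, where
\begin{align}
\mathbf U=\sqrt{g_{j,i}}\,\mathbf X_j(m_j),\qquad
\mathbf N=\mathbf Z_i+\sum_{\ell>j}\sqrt{g_{\ell,i}}\,\mathbf X_\ell(m_\ell).
\end{align}
Each of the $M_j-1$ scaled competing codewords is uniform on $\mathcal B_n(\sqrt{p_j})$ and independent of $(\mathbf U,\mathbf N)$. With $\bar{\mathbf U}$ denoting such a vector, the union bound gives
\begin{align}
\E\{\tilde\epsilon_{j,i}\}\le(M_j-1)\Pr\{\|\mathbf U+\mathbf N-\bar{\mathbf U}\|\le\|\mathbf N\|\}.\label{union}
\end{align}

\subsection{Gaussian Replacement}

Let $\mathbf D=\bar{\mathbf U}-\mathbf U$, which is independent of $\mathbf N$. The event in~\eqref{union} is $\{\mathbf D^\T\mathbf N\ge\|\mathbf D\|^2/2\}$. Conditioning on $\mathbf D$ and applying Lemma~\ref{lem}, we obtain
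\begin{align}
\Pr\{\|\mathbf U+\mathbf N-\bar{\mathbf U}\|\le\|\mathbf N\|\}
\le\Pr\{\|\mathbf U+\tilde{\mathbf N}-\bar{\mathbf U}\|\le\|\tilde{\mathbf N}\|\},\label{replace}
\end{align}
where $\tilde{\mathbf N}\sim\mathcal N(\mathbf 0,\frac{s^2}{n}\mathbf I_n)$ is independent of $(\mathbf U,\bar{\mathbf U})$.

\subsection{The Bound on $\E\{\tilde\epsilon_{j,i}\}$}

Now condition on $(\mathbf U,\tilde{\mathbf N})$. The event on the right of~\eqref{replace} places $\bar{\mathbf U}$ in a given ball of radius $\|\tilde{\mathbf N}\|$. Comparing volumes, its conditional probability is at most
\begin{align}
\min\{1,(\|\tilde{\mathbf N}\|^2/p_j)^{n/2}\}=\min\{1,(2T/(n\varepsilon_{j,i}))^{n/2}\},\label{volume}
\end{align}
where $T=n\|\tilde{\mathbf N}\|^2/(2s^2)$. Since $2T$ is chi-squared with $n$ degrees of freedom, $T$ has density $t^{n/2-1}e^{-t}/\Gamma(n/2)$. For any $\varepsilon>0$ and $x=n\varepsilon/2$, splitting the integral at $x$ gives
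\begin{align}
\E\big\{\min\{1,(T/x)^{n/2}\}\big\}
=\frac{x^{-n/2}\int_0^xt^{n-1}e^{-t}\,\mathrm dt+\int_x^\infty t^{n/2-1}e^{-t}\,\mathrm dt}{\Gamma(n/2)}
=\mathcal A_n(\varepsilon).\label{gamma}
\end{align}
Combining \eqref{union}--\eqref{gamma} proves~\eqref{main2}.

The left side of~\eqref{gamma} shows that $\mathcal A_n$ is non-increasing. For the MAC, and for the BC with $j=i$, we have $\varepsilon_{j,i}=\varepsilon_j$. For the BC under~\eqref{order}, we have $\varepsilon_{j,i}=P_j/(\sigma_i^2/h_i+\sum_{\ell>j}P_\ell)\ge\varepsilon_j$. This proves~\eqref{main3}.

\subsection{The Bound on $\E\{\epsilon_i\}$}

If $\hat m_{i,i}\ne m_i$, there is a first stage $j\le i$ at which receiver $i$ errs. All earlier cancellations are then correct, so the event defining $\tilde\epsilon_{j,i}$ occurs. Hence $\epsilon_i\le\sum_{j\le i}\tilde\epsilon_{j,i}$, and averaging over the codebooks proves~\eqref{main1}. \hfill$\square$

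\section{Proof of Proposition~\ref{prop}}\label{appB}

\subsection{The Closed Form Tends to Zero}

Here $\varepsilon_1=P_1/1.6$ and $\varepsilon_2=1.5$. In~\eqref{gamma}, $2T/n\to1$ in probability, so $\mathcal A_n(1.5)\to0$ by bounded convergence. For the other term, drop the minimum in~\eqref{gamma} and use Stirling's formula in the form $\Gamma(n)/\Gamma(n/2)\sim2^{-1/2}(2n/e)^{n/2}$. Since $3e>8$,
\begin{align}
M_1\mathcal A_n(\varepsilon_1)\le M_1\Big(\frac{2}{n\varepsilon_1}\Big)^{n/2}\frac{\Gamma(n)}{\Gamma(n/2)}
=O\bigg(\Big(\frac{8}{3e}\Big)^{n/2}\bigg)\to0.
\end{align}

\subsection{Receiver 2 Cancels a Wrong Codeword}

By symmetry, take $m_1=m_2=1$. Let $W=\|\mathbf X_2(1)+\mathbf Z_2\|$, the distance from $\mathbf Y_2$ to $\mathbf X_1(1)$. In probability, $\|\mathbf X_2(1)\|^2\to1.5$ and $\|\mathbf Z_2\|^2\to1$, while $\mathbf X_2(1)^\T\mathbf Z_2$ has second moment at most $1.5/n$. Hence $W^2\to2.5$ in probability. Also $\Pr\{\|\mathbf X_1(1)\|\le n^2-4\}=(1-4/n^2)^n\to1$. The event
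\begin{align}
\mathcal G=\{2.45\le W^2\le4,\ \|\mathbf X_1(1)\|\le n^2-4\}
\end{align}
therefore has probability tending to one.

Condition on $\mathbf X_1(1)$, $\mathbf X_2(1)$, $\mathbf X_2(2)$, and $\mathbf Z_2$, with values in $\mathcal G$. The open ball $\mathcal D$ of radius $W$ about $\mathbf Y_2$ then lies in $\mathcal B_n(\sqrt{P_1})$. Let $\mathcal F$ be the event that $\mathcal D$ contains a wrong codeword of user~1. These codewords fall in $\mathcal D$ independently, each with probability $(W^2/P_1)^{n/2}$. So $\mathcal F$ fails with conditional probability at most
\begin{align}
\delta_n=\exp\big\{-(M_1-1)(2.45/P_1)^{n/2}\big\},
\end{align}
which tends to zero because $2.45>2.4$. On $\mathcal F$, the first stage selects a codeword in $\mathcal D$.

\subsection{The Second Stage}

Keep the same conditioning, and let $\mathbf R=\mathbf Y_2-\mathbf X_1(\hat m_{1,2})$ be the residual. Consider the map that reflects $\mathcal D$ through $\mathbf Y_2$ and fixes all other points. It preserves the uniform law on $\mathcal B_n(\sqrt{P_1})$ and all distances to $\mathbf Y_2$. Applied to every wrong codeword of user~1, it preserves $\mathcal F$ and, on $\mathcal F$, turns $\mathbf R$ into $-\mathbf R$. Consequently,
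\begin{align}
\mathbf R^\T\big(\mathbf X_2(2)-\mathbf X_2(1)\big)\ge0\label{sign}
\end{align}
holds with conditional probability at least $(1-\delta_n)/2$.

If \eqref{sign} holds and $\|\mathbf X_2(2)\|<\|\mathbf X_2(1)\|$, then $\mathbf R$ is strictly closer to $\mathbf X_2(2)$ than to $\mathbf X_2(1)$, and receiver~2 errs. The inequality between the norms depends only on the conditioning variables and has probability $1/2$. Removing the conditioning gives
\begin{align}
\E\{\epsilon_2\}\ge\Big(\frac12-\Pr\{\mathcal G^c\}\Big)\frac{1-\delta_n}{2}\to\frac14,
\end{align}
as claimed. \hfill$\square$

\end{document}
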